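\documentclass[a4paper,12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand\abr[1]{\langle#1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}

\title{The exact dimension-free accuracy of convex programming with $\delta$-subgradients valid only on the feasible set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setcounter{section}{1}

Subgradient methods are used in large problems because their iteration count does not depend on the dimension, and because they tolerate inexact information. Let $f$ be convex and $M$-Lipschitz on a convex compact set $Q\subset\mathbb R^n$, and let $\delta>0$. Following Stonyakin \cite{St}, we call $\nabla_\delta f(x)$ a \emph{$\delta$-subgradient} at $x\in Q$ if
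\begin{equation}\label{def}
\ell_x(w):=f(x)+\abr{\nabla_\delta f(x),w-x}-\delta\le f(w)\qquad\text{for all }w\in Q.
\end{equation}
Such vectors are also called conditional $\delta$-subgradients \cite{LPS}. They arise when $f$ is a maximum of convex functions on $Q$ and a nearly active one is differentiated. That function can be much steeper than $f$. For example, if $f=0$ on $Q=[0,1]$, then $-\delta/x$ satisfies \eqref{def} at any $x>0$.

The known dimension-free estimates lose only an additive $\delta$, but they rely on bounded $\delta$-subgradients or on the validity of \eqref{def} outside $Q$ (see \cite{DT,St,Gl26}). In \cite{St} boundedness is assumed for the constraint, and a footnote observes that it follows from the Lipschitz condition when \eqref{def} holds on the whole space. The transfer theorem of \cite{KMJB} needs a subgradient error that is small in norm. Cutting plane methods need only \eqref{def}, but their cost grows with $n$ \cite{Gl21}. We therefore ask: \emph{what accuracy can be reached, at a cost independent of the dimension, from \eqref{def} and the Lipschitz condition alone?}

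The answer depends on the symmetry of $Q$. Let $x_*$ be a solution, and suppose that the starting point $x^0\in Q$ satisfies, for some $\alpha\ge1$ and $\Delta>0$,
\begin{equation}\label{start}
x^0-\alpha^{-1}(Q-x^0)\subset Q,\qquad f(x^0)-f(x_*)\le\Delta .
\end{equation}
Thus $\alpha=1$ means that $Q$ is symmetric about $x^0$. The set $Q$ is known to the method. An oracle call at $x\in Q$ returns the exact value $f(x)$ and some $\nabla_\delta f(x)$, and only oracle calls are counted. We show that the threshold accuracy is exactly
\begin{equation}\label{E}
E=\min_{j=0,1,2,\dots}\frac{(1+\alpha)\Delta+\delta\sum_{i=1}^j(1+\alpha+i)}{1+\alpha+j}.
\end{equation}
A variant of mirror descent reaches any error above $E$ at a dimension-free cost, also under a functional constraint (Theorem~\ref{upper}). In the Euclidean case, with $Q$ in a ball of radius $R$ and $MR\ge\Delta+E$, any error between $\delta$ and $E$ costs $\Theta(n)$ calls in the worst case, even for randomized methods (Theorems~\ref{lower} and~\ref{cog}). For symmetric sets and small $\delta$, the threshold is about $2\sqrt{\delta\Delta}$ instead of $\delta$. With no assumption on the symmetry, $o(n)$ calls guarantee nothing better than the starting point, however small the fixed $\delta>0$ is (Corollary~\ref{general}).

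Let $\|\cdot\|$ be a norm and $\|\cdot\|_*$ its dual. Put $m_j=1+\alpha+j$ and denote the fraction in \eqref{E} by $E_j$. Then $E_0=\Delta$ and
\begin{equation}\label{rec}
m_jE_j=m_{j-1}E_{j-1}+\delta m_j .
\end{equation}
By \eqref{rec}, both $E_{j-1}-E_j$ and $E_j-\delta m_j$ are positive multiples of $E_{j-1}-\delta m_j$. Let $J\ge0$ be the first index with $E_J\le\delta m_{J+1}$. The sequence $E_j$ decreases up to $j=J$ and never decreases afterwards. Hence
\begin{equation}\label{J}
E=E_J\le\delta m_{J+1},\qquad \delta m_J<E\ \text{ if }J\ge1 .
\end{equation}
In particular, $J\le E/\delta$. Writing $E_j=\frac{m_0(\Delta-\delta m_1/2)}{m_j}+\frac{\delta(m_j+1)}2$, we also get
\begin{equation}\label{asym}
E=(1+o(1))\sqrt{2(1+\alpha)\delta\Delta}\qquad\text{as }(1+\alpha)\delta/\Delta\to0 .
\end{equation}

The first lemma replaces a $\delta$-subgradient of arbitrary length by a bounded vector. Call $z\in Q$ \emph{$m$-central} if $\max_Q\varphi\le m\varphi(z)$ for every affine function $\varphi$ that is nonnegative on $Q$. The point $x^0$ is $m_0$-central, since \eqref{start} gives $(1+1/\alpha)\varphi(x^0)-\varphi(w)/\alpha\ge0$ for $w\in Q$.

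\begin{lemma}\label{key}
For any $x,z\in Q$ and any $\nabla_\delta f(x)$ there is a vector $u$ such that
\begin{equation}\label{u}
\|u\|_*\le M,\qquad \ell_x(w)\le f(z)+\abr{u,w-z}\quad\text{for all }w\in Q.
\end{equation}
If $z$ is $m$-central and $x=\frac{mz+y}{m+1}$ with $y\in Q$, then $x$ is $(m+1)$-central, and every such $u$ satisfies
\begin{equation}\label{main}
(m+1)(f(x)-\delta)-mf(z)-f(w)\le\abr{u,y-w}\quad\text{for all }w\in Q.
\end{equation}
\end{lemma}
\begin{proof}
1) By the minimax theorem, \eqref{def} and the Lipschitz condition,
$$\min_{\|u\|_*\le M}\max_{w\in Q}\{\ell_x(w)-\abr{u,w-z}\}=\max_{w\in Q}\{\ell_x(w)-M\|w-z\|\}\le f(z).$$

2) If $\varphi$ is affine and nonnegative on $Q$, then $(m+1)\varphi(x)\ge m\varphi(z)\ge\max_Q\varphi$. So $x$ is $(m+1)$-central.

3) Put $L(w)=f(z)+\abr{u,w-z}$. The function $\varphi=L-\ell_x$ is nonnegative on $Q$, so
\begin{align*}
(m+1)(f(x)-\delta)&=m\ell_x(z)+\ell_x(y)\le mf(z)-m\varphi(z)+L(y)\\
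&\le mf(z)-\varphi(w)+L(y)=mf(z)+\ell_x(w)+\abr{u,y-w}.
\end{align*}
It remains to use $\ell_x(w)\le f(w)$.
\end{proof}

Once $f(z)$ is known, finding $u$ is a convex feasibility problem that needs no further oracle calls.

We also use the standard inequality for a mirror step (see \cite[Lemma 1.2]{St}). Let $d$ be a prox function, $1$-strongly convex with respect to $\|\cdot\|$. Let $V(w,y)=d(w)-d(y)-\abr{\nabla d(y),w-y}$ and $\mathrm{Mirr}_y(u)=\argmin_{w\in Q}\{\abr{u,w}+V(w,y)\}$.

\begin{lemma}\label{md}
If $h>0$ and $y^+=\mathrm{Mirr}_y(hu)$, then for all $w\in Q$
$$h\abr{u,y-w}\le\tfrac{h^2}2\|u\|_*^2+V(w,y)-V(w,y^+).$$
\end{lemma}

Consider the problem $\min\{f(x):x\in Q,\ g(x)\le0\}$ with a solution $x_*$. The constraint $g$ is convex and $M$-Lipschitz on $Q$, and each oracle call also returns $g(x)$ and some $\nabla_\delta g(x)$. Assume \eqref{start} and $g(x^0)\le\Delta$. Let $y^0=\argmin_Qd$ and $V(x_*,y^0)\le\Theta_0^2$, where $\Theta_0>0$.

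\begin{algorithm}[H]
\caption{Mirror descent with corrected $\delta$-subgradients}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\varepsilon>0$; the number $K$ of steps per stage
\FOR{$j=1,\dots,J$}
\STATE $y\leftarrow y^0$
\FOR{$K$ steps}
\STATE $x\leftarrow(m_{j-1}x^{j-1}+y)/m_j$
\IF{$m_j(g(x)-\delta)-m_{j-1}g(x^{j-1})\le\varepsilon$}
\STATE find $u$ from \eqref{u} for $f$, with $z=x^{j-1}$ \quad(productive step)
\ELSE
\STATE find $u$ from \eqref{u} for $g$, with $z=x^{j-1}$ \quad(non-productive step)
\ENDIF
\STATE $y\leftarrow\mathrm{Mirr}_y(\varepsilon u/M^2)$
\ENDFOR
\STATE $x^j\leftarrow$ the productive point $x$ of this stage with the least $f(x)$
\ENDFOR
\ENSURE $x^J$
\end{algorithmic}
\end{algorithm}

The inner loop is the switching scheme used in \cite{St}. The outer loop is a contracting-point scheme in the sense of Doikov and Nesterov \cite{DN}, and the error recursion \eqref{rec} has the same form as theirs. Here the contractions serve to keep the iterates central, and the process is stopped at stage $J$.

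\begin{theorem}\label{upper}
Let $K=\lceil2M^2\Theta_0^2/\varepsilon^2\rceil$. Then every stage of Algorithm~\ref{alg} has a productive step, and after at most $JK+1$ oracle calls
$$f(x^J)-f(x_*)\le E+\varepsilon,\qquad g(x^J)\le E+\varepsilon .$$
If there is no constraint $g$, then $J+1+2M^2\Theta_0^2/\varepsilon^2$ calls suffice.
\end{theorem}
\begin{proof}
For $J=0$ there is nothing to prove, so let $J\ge1$.

1) By Lemma~\ref{md}, any $T\ge2M^2\Theta_0^2/\varepsilon^2$ consecutive mirror steps started from $y^0$ satisfy
\begin{equation}\label{regret}
\sum\abr{u,y-x_*}\le\frac{T\varepsilon}2+\frac{M^2\Theta_0^2}\varepsilon\le T\varepsilon .
\end{equation}

2) Suppose that $x^{j-1}$ is $m_{j-1}$-central. By \eqref{regret}, some step of stage $j$ has $\abr{u,y-x_*}\le\varepsilon$. At a non-productive step, \eqref{main} for $g$ and $g(x_*)\le0$ give $\abr{u,y-x_*}>\varepsilon$. So the step in question is productive. Thus $x^j$ is defined, and it is $m_j$-central.

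3) Apply \eqref{main} for $f$ at that step. For $e_j=f(x^j)-f(x_*)$ we obtain
$$m_je_j-m_{j-1}e_{j-1}-\delta m_j\le\varepsilon .$$
The productivity test gives the same inequality for $e_j=g(x^j)$. Summing over $j$ and using \eqref{rec}, we get $e_J\le E+J\varepsilon/m_J\le E+\varepsilon$ in both cases.

4) Without the constraint, treat all steps as productive, execute line 2 only for $j=1$, and take $K=\lceil2M^2\Theta_0^2/(J\varepsilon^2)\rceil$. By \eqref{main}, $m_je_j-m_{j-1}e_{j-1}-\delta m_j$ is at most the mean of $\abr{u,y-x_*}$ over stage $j$. By \eqref{regret} with $T=JK$, these means add up to at most $J\varepsilon$, and we finish as in 3).
\end{proof}

We now show that $E$ cannot be improved. From here on the norm is Euclidean and there is no functional constraint. Two lemmas are needed. The first describes the profile of the objective that a method will be allowed to see.

\begin{lemma}\label{lines}
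There are functions $\tau_j(\theta)=A_j+B_j\theta$, $0\le j\le J+1$, with $0\le A_j\le E$, $0\le B_j\le\Delta$, $\tau_0(\theta)=\Delta\theta$ and $\tau_{J+1}\equiv E$, whose maximum $H$ has the following properties. We have $H(1)=\Delta$, and for each $\theta\ge0$ there is $j=j(\theta)$ with
\begin{equation}\label{tangent}
H(\theta)-\tau_j(\theta)+A_j\theta/m_0\le\delta .
\end{equation}
\end{lemma}
\begin{proof}
1) Put $\theta_j=m_0/m_j$. For $1\le j\le J$ let $\tau_j$ pass through $(\theta_{j-1},E_{j-1})$ and $(\theta_j,E_j)$. Since $m_i\tau_j(\theta_i)=A_jm_i+B_jm_0$, relation \eqref{rec} gives $A_j=\delta m_j$. By \eqref{J},
$$0=A_0<A_1<\dots<A_{J+1}=E,\qquad A_j\le\delta m_j\ \text{ for all }j.$$
For $1\le i\le J+1$ the functions $\tau_{i-1}$ and $\tau_i$ agree at $\theta_{i-1}$, so
$$\tau_i(\theta)-\tau_{i-1}(\theta)=(A_i-A_{i-1})(1-\theta/\theta_{i-1}).$$
Hence the slopes decrease from $\Delta$ to $0$. Moreover, $H=\tau_0$ on $[1,\infty)$, $H=\tau_i$ on $[\theta_i,\theta_{i-1}]$, and $H=E$ on $[0,\theta_J]$.

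2) For $\theta\ge1$ take $j=0$. For $\theta\le\theta_{J+1}$ take $j=J+1$; the left side of \eqref{tangent} is then at most $E/m_{J+1}\le\delta$. On $[\theta_i,\theta_{i-1}]$, $1\le i\le J+1$, take $j=i-1$. The left side is affine on this segment, and its values at the ends are $A_i/m_i\le\delta$ and $A_{i-1}/m_{i-1}\le\delta$.
\end{proof}

The second lemma hides the solution among exponentially many candidates. Fix $\eta\in(0,1/4]$ and put $\rho=\eta^2/2$, $b=\lceil2e/\rho\rceil$. To a word $c\in\{1,\dots,b\}^k$ assign the unit vector $v_c\in\mathbb R^{kb}$ with entries $k^{-1/2}$ at the coordinates $(r,c_r)$, $1\le r\le k$, and zeros elsewhere. The fraction of words that agree with a given one in at least $l=\lceil\rho k\rceil$ positions is at most $\binom klb^{-l}\le2^{-l}$. So the greedy Gilbert--Varshamov construction gives a set $C$ of words with
$$|C|\ge2^{\rho k},\qquad0\le\abr{v_c,v_{c'}}\le\rho\quad(c,c'\in C,\ c\ne c').$$
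Let $\Xi=\{\xi\in\mathbb R^{kb}:\|\xi\|\le1,\ \|\xi\|_\infty\le k^{-1/2}\}$. We say that $\xi\in\Xi$ \emph{hits} $c$ if $|\abr{v_c,\xi}|>\eta$. If it does not, the numbers $\sqrt k\,\xi_{r,c_r}$ are at least $-1$ and their mean is at most $\eta$. Then at least $\eta k/(1+2\eta)\ge\eta k/2$ positions $r$ satisfy
\begin{equation}\label{adm}
\sqrt k\,\xi_{r,c_r}\le2\eta .
\end{equation}

Consider the following game. Draw $c$ uniformly from $C$. Independently, draw $\omega$ from $N(0,\sigma^2I)$, $\sigma^2=\eta^2/(2kb)$, conditioned on $\|\omega\|\le\eta$. Put $v=v_c+\omega$. A player, possibly randomized, names points $\xi^1,\xi^2,\ldots\in\Xi$ until one of them hits $c$. After each miss $\xi$, the player is told $\abr{v,\xi}$ and a pair $(r,c_r)$, where $r$ is drawn uniformly from the positions satisfying \eqref{adm}. The perturbation $\omega$ prevents a single exact value from revealing $c$.

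\begin{lemma}\label{game}
There is $\kappa=\kappa(\eta)>0$ such that, for all large $k$, any player hits $c$ with one of the first $\lfloor\kappa k\rfloor+1$ points with probability at most $2^{-\rho k/2}$.
\end{lemma}
\begin{proof}
1) Suppose that $\xi$ hits $s\ge1$ words of $C$. As in the Johnson bound, add their vectors with suitable signs to get $\eta s<\|\sum\pm v_c\|\le(s+\rho s^2)^{1/2}$. So $s<2/\eta^2$.

2) We may assume that the player is deterministic, and we may give more information. At step $t\le k$ choose a unit vector $\zeta^t$, determined by the earlier answers, such that $\zeta^1,\dots,\zeta^t$ are orthonormal and their span contains $\xi^t$. Report $a_t=\abr{v,\zeta^t}$ in place of $\abr{v,\xi^t}$. A history of length $t$ consists of a vector $a\in\mathbb R^t$ and $t$ pairs, and it determines $\xi^{t+1}$. By Bessel's inequality, $\|a\|\le2$ when $\|\omega\|\le\eta$.

3) Run the game with the unconditioned Gaussian $\omega$. The event $\|\omega\|\le\eta$ has probability at least $1/2$ by Markov's inequality. Given $c$ and the earlier answers, the component of $\omega$ orthogonal to $\zeta^1,\dots,\zeta^{t-1}$ keeps its original law, because the pairs depend on $\omega$ only through the named points. So $a_t$ is normal with variance $\sigma^2$. Independently of $a_t$, each pair has probability at most $2/(\eta k)$. Therefore, for every $c$, the density of histories consisting of $t$ misses is at most $(2\pi\sigma^2)^{-t/2}(2/(\eta k))^t$.

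4) There are $(kb)^t$ sequences of pairs, and the ball $\|a\|\le2$ has volume at most $(8\pi e/t)^{t/2}$. For each history, sum over the words hit by $\xi^{t+1}$, and then integrate over histories. In the original game, the first hit thus occurs at step $t+1$ with probability at most
$$2\cdot\frac{2}{\eta^2|C|}\Bigl(\frac{2b}\eta\Bigr)^t\Bigl(\frac{4e}{t\sigma^2}\Bigr)^{t/2}\le\frac4{\eta^2}\,2^{-\rho k}\Bigl(\frac{\Gamma k}t\Bigr)^{t/2},\qquad\Gamma=\frac{32eb^3}{\eta^4}.$$
For $t=0$ the last factor is read as $1$, and it increases in $t$ on $[0,k]$. Choose $\kappa\le1$ with $(\Gamma/\kappa)^{\kappa/2}\le2^{\rho/4}$. The sum over $0\le t\le\kappa k$ is then at most $4\eta^{-2}(k+1)2^{-3\rho k/4}$, which proves the lemma.
\end{proof}

\begin{theorem}\label{lower}
Fix $\alpha\ge1$ and $\delta,\Delta,M,R,\varepsilon>0$ with $MR\ge\Delta+E$ (for instance, $MR\ge2\Delta$). There is $\gamma>0$ such that for every large $n$ there is a polytope $Q\subset\{x\in\mathbb R^n:\|x\|\le R\}$ with $-Q/\alpha\subset Q$ and the following property. For every randomized method that makes at most $\gamma n$ calls and returns $\widehat x\in Q$, there are a convex $M$-Lipschitz $f$ with $f(0)-\min_Qf\le\Delta$ and an oracle satisfying \eqref{def} for which
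$$\mathbb P\{f(\widehat x)-\min\nolimits_Qf\le E-\varepsilon\}\le2^{-\gamma n}.$$
\end{theorem}
\begin{proof}
By scaling we may take $R=1$. Put $\lambda=(1+\eta+6\eta E/\delta)^{-1}$ and choose $\eta$ so small that $\lambda(1-3\eta)E>E-\varepsilon$. Let $k=\lfloor(n-1)/b\rfloor$. We work in $\mathbb R\times\mathbb R^{kb}\subset\mathbb R^n$.

1) Put $p=\sqrt{\Delta/(\Delta+E)}$ and $q=\sqrt{E/(\Delta+E)}$. Define affine maps $\theta$ and $\xi$ by $x=\bigl(p(1-\theta(x)),\,q\xi(x)\bigr)$. Let
$$y_c=(p,qv_c),\qquad Q=\conv\{y_c,\,-y_c/\alpha:c\in C\}.$$
This polytope lies in the unit ball, contains $0$, and satisfies $-Q/\alpha\subset Q$. For $x\in Q$ we have $\theta(x)\ge0$ and $\xi(x)\in\Xi$.

2) Draw $c$ and $v$ as in the game, and let
$$F(x)=\max_{0\le j\le J+1}\{\tau_j(\theta(x))-A_j\abr{v,\xi(x)}\},\qquad f=\lambda F.$$
The Lipschitz constant of $F$ is at most $(1+\eta)(\Delta^2/p^2+E^2/q^2)^{1/2}=(1+\eta)(\Delta+E)$, so $f$ is $M$-Lipschitz. Since $F(0)=H(1)=\Delta$ and $F\ge\Delta\theta\ge0$ on $Q$, we have $f(0)-\min_Qf\le\Delta$.

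Suppose that $\xi(x)$ does not hit $c$. Then $|\abr{v,\xi(x)}|\le2\eta$, and so
\begin{equation}\label{close}
|F(x)-H(\theta(x))|\le2\eta E .
\end{equation}
Also $H\ge E$ and $F(y_c)=\max_jA_j(1-\abr{v,v_c})\le\eta E$. Hence
\begin{equation}\label{gap}
f(x)-\min\nolimits_Qf\ge\lambda(1-3\eta)E>E-\varepsilon .
\end{equation}

3) We now define the oracle. If $\xi(x)$ hits $c$, it returns an exact subgradient. Otherwise it draws $r$ as in the game, takes $j=j(\theta(x))$ from Lemma~\ref{lines}, and returns $\lambda\nabla\ell$, where
$$\ell(w)=\tau_j(\theta(w))-A_j\psi(w),\qquad\psi(w)=\sqrt k\,\xi_{r,c_r}(w)+\frac{\theta(w)}{m_0}+2\eta .$$
We claim that $\psi(w)\ge\abr{v,\xi(w)}$ on $Q$. It suffices to check the generating points.
\begin{itemize}
\item At $y_c$ we have $\psi=1+2\eta$ and $\abr{v,v_c}\le1+\eta$.
\item At $y_{c'}$ with $c'\ne c$ we have $\psi\ge2\eta\ge\rho+\eta\ge\abr{v,v_{c'}}$.
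\item At $-y_{c'}/\alpha$ with any $c'\in C$ we have $\theta/m_0=1/\alpha$. So $\psi\ge2\eta$, while $-\abr{v,v_{c'}}/\alpha\le\eta$.
\end{itemize}
Thus $\ell\le F$ on $Q$. At the query point, \eqref{close}, \eqref{adm} and \eqref{tangent} give
$$F(x)-\ell(x)\le H(\theta(x))-\tau_j(\theta(x))+A_j\theta(x)/m_0+6\eta E\le\delta+6\eta E\le\delta/\lambda .$$
Therefore $\lambda\nabla\ell$ satisfies \eqref{def}.

4) Until the first hit, both $f(x)$ and $\lambda\nabla\ell$ can be computed from $x$, $\abr{v,\xi(x)}$ and $(r,c_r)$. So a method with $N\le\kappa k$ calls defines a player who names at most $N+1$ points, the last being $\xi(\widehat x)$. By \eqref{gap} and Lemma~\ref{game}, its probability of success, averaged over $(c,\omega)$, is at most $2^{-\rho k/2}$. The same bound then holds for some fixed $(c,\omega)$. Since $k\ge n/(2b)$ for large $n$, we can take $\gamma=\min\{\kappa,\rho/2\}/(2b)$.
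\end{proof}

This oracle is of the kind described at the beginning: on $Q$ the function $f$ is a maximum of finitely many affine functions, including all the functions $\lambda\ell$, and the oracle differentiates one that is active up to $\delta$.

\begin{corollary}
If only $M$, $R$ and $\alpha$ are prescribed, the infimum of the errors attainable at a cost independent of $n$ and $Q$ is $(1+o(1))\sqrt{2(1+\alpha)\delta MR}$ as $(1+\alpha)\delta/(MR)\to0$.
\end{corollary}
\begin{proof}
Write $E=E(\Delta)$; this function is nondecreasing. Apply Theorem~\ref{upper} with $\Delta=MR$ and Theorem~\ref{lower} with $\Delta=MR-E(MR)$, and use \eqref{asym}.
\end{proof}

\begin{corollary}\label{general}
Fix any $\delta,M,R,\varepsilon>0$ and drop the conditions involving $\alpha$ and $\Delta$. Then the conclusion of Theorem~\ref{lower} holds with $MR$ in place of $E$, with $0\in Q$, and with affine $f$.
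\end{corollary}
\begin{proof}
Take $R=1$, $Q=\conv(\{0\}\cup\{v_c:c\in C\})\subset\Xi$, and
$$F(w)=M(1-\abr{v,w}),\qquad\ell(w)=M(1-\sqrt k\,w_{r,c_r}-2\eta).$$
As in step 3), $\ell\le F$ on $Q$. If $x$ does not hit $c$, then $F(x)-\ell(x)\le6\eta M$ and $F(x)-F(v_c)\ge(1-3\eta)M$. Put $f=F/(1+\eta)$ with $6\eta M\le\min\{\delta,\varepsilon\}$, and repeat step 4).
\end{proof}

The point $0$ has error at most $MR$ without any oracle call. The corollary also shows that the $\delta$-version of Nesterov's lemma \cite[Lemma 1.1]{St} needs \eqref{def} beyond $Q$, since with \cite[Theorem 1.2]{St} it gives the error $M\varepsilon+\delta$ in any dimension. Indeed, its proof applies \eqref{def} at the projection of $x_*$ onto a hyperplane, and this point may lie outside $Q$.

It remains to bound the cost below the threshold from above. The first estimate in the next theorem is the classical one for the center of gravity method (see \cite[Section 2.1]{Bu}, and \cite{Gl21} for cutting planes with $\delta$-subgradients). The second shows that a Gaussian weight makes the coefficient of $n$ vanish with $\delta$.

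\begin{theorem}\label{cog}
Let $Q\subset\{x\in\mathbb R^n:\|x\|\le R\}$ be convex and compact, $0<\varepsilon\le MR$ and $\Lambda=\ln(2MR/\varepsilon)$. A point with error at most $\delta+2\varepsilon$ can be found with at most $1+3n\Lambda$ calls. If $\varepsilon\ge9\delta$, it can also be found with at most
$$1+\frac{8M^2R^2}{\varepsilon^2}+\frac{8\delta}{\varepsilon}\,n\Lambda$$
calls.
\end{theorem}
\begin{proof}
1) Work in the affine hull of $Q$. For $\beta\ge0$ let $\mu$ be the probability measure on $Q$ with density proportional to $e^{-\beta\|w\|^2/2}$. Put $Q_1=Q$. Call the oracle at the mean $x^t$ of $\mu_t=\mu(\,\cdot\mid Q_t)$, and let
$$Q_{t+1}=\{w\in Q_t:\abr{\nabla_\delta f(x^t),x^t-w}\ge\varepsilon\}.$$
Stop when $\mu(Q_{t+1})<e^{-n\Lambda-\beta R^2/2}$, and return the best point queried. The set $x_*+e^{-\Lambda}(Q-x_*)$ has measure at least $e^{-n\Lambda-\beta R^2/2}$, so one of its points $w$ was removed at some step $t$. By \eqref{def}, $f(x^t)<f(w)+\varepsilon+\delta\le f(x_*)+2\varepsilon+\delta$.

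2) Let $\beta=0$. Gr\"unbaum's inequality for a half-space through the centroid gives $\mu_t(Q_{t+1})\le1-1/e<e^{-1/3}$. This proves the first estimate.

3) Let $\beta=2M^2/(\varepsilon\delta)$, and take $u$ from \eqref{u} with $x=z=x^t$. The function $\varphi(w)=f(x^t)+\abr{u,w-x^t}-\ell_{x^t}(w)$ is nonnegative on $Q$ and has $\mu_t$-mean $\delta$. On $Q_{t+1}$ we have $\abr{u,x^t-w}+\varphi(w)\ge\varepsilon$, so one of the two terms is at least $\varepsilon/2$.

By the Brascamp--Lieb inequality \cite{BL}, the variance of $\abr{u,w}$ is at most $M^2/\beta$ under $\mu_t$ and under each of its exponential tilts. Chernoff's bound then gives
$$\mu_t\{\abr{u,x^t-w}\ge\varepsilon/2\}\le e^{-\beta\varepsilon^2/(8M^2)}=e^{-\varepsilon/(4\delta)}.$$
A nonnegative log-concave random variable $X$ satisfies $\mathbb EX^i\le i!\,(\mathbb EX)^i$ for integers $i\ge1$ \cite{KPB}. So $\int e^{\varphi/(2\delta)}d\mu_t\le2$, and $\mu_t\{\varphi\ge\varepsilon/2\}\le2e^{-\varepsilon/(4\delta)}$. For $\varepsilon\ge9\delta$ we conclude that $\mu_t(Q_{t+1})\le3e^{-\varepsilon/(4\delta)}\le e^{-\varepsilon/(8\delta)}$. The process therefore stops within $1+(8\delta/\varepsilon)(n\Lambda+\beta R^2/2)$ steps.
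\end{proof}

Thus, for fixed parameters with $MR\ge\Delta+E$, the worst-case number of calls is bounded in $n$ for every target error above $E$, and is $\Theta(n)$ for every target error in $(\delta,E)$. These are worst-case statements over $Q$, and particular sets can be easier. We have not determined the best dependence on $\delta$ of the coefficient of $n$.

\end{document}
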